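# The Optimal Rate of Multi-access Coded Caching with Cyclic Uncoded Placement for Few Files and Many Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-access coded caching problem with $N$ files, $K$ users and $K$ caches, where every user reads $z$ cyclically consecutive caches. In the placement of Sasi and Rajan, each user lacks $s=K-kz$ of the $K$ sub-files of every file, where $k/K$ is the normalized cache size and $\gcd(k,K)=1$. Their delivery does not exploit repeated demands. We show that for every $N$, once $K$ is large enough in terms of $N$, the optimal worst-case rate under this placement is $\frac1K\sum_{i=0}^{\min(N,s)-1}(s-i)$ for all such $k$ and $z$. The same formula holds for any $K$ when $\min(kz,s)\ge 3N-5$. As a consequence, for $z\ge K/2$ we obtain the exact rate-memory trade-off over all uncoded placements whenever $K\ge 24N^2$ or $N\le3$. This trade-off was previously established for $N\ge K$.

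## I. Introduction

In coded caching [1], caches are filled before the demands are known, and a server later broadcasts coded symbols that serve several users at once. For dedicated caches and uncoded placement, the scheme of [1] is optimal when there are at least as many files as users [3]. With fewer files, demands must repeat. Yu, Maddah-Ali and Avestimehr [2] found exactly how much this repetition saves.

We ask the same question for the multi-access network of [4], under the placement of Sasi and Rajan [5]. The argument of [2] relies on a placement that is symmetric under all permutations of the users. On a ring, the positions of the users who share a demand matter, and a file may be popular on one part of the ring and absent from another. An optimal delivery has to handle every such pattern.

*Notations:* $[a,b]=\{a,a+1,\ldots,b\}$ and $x^+=\max(x,0)$. Indices of users, caches and sub-files are taken modulo $K$. An *interval* is a set of cyclically consecutive indices.

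### A. Background and Preliminaries

A server holds $N$ files $W^0,\ldots,W^{N-1}$ of unit size. Each of the caches $C_0,\ldots,C_{K-1}$ stores $N\gamma$ units. User $U_\alpha$ reads $C_\alpha,\ldots,C_{\alpha+z-1}$, where $2\le z<K$. A placement is *uncoded* if every cache stores a subset of the bits of the library.

Each user demands one file and must recover it without error from its caches and the server's broadcast. The *rate* is the size of the broadcast for the worst demand vector. Files may be arbitrarily long, and the delivery may be nonlinear. We write $\mathcal R^*(\gamma)$ for the optimal rate over all uncoded placements.

The *cyclic placement* of [5] is defined for $\gamma=k/K$ with $\gcd(k,K)=1$. Each file is split into $K$ equal sub-files $W^n_j$, and $C_\alpha$ stores those with $j\in[k\alpha,k\alpha+k-1]$. We put
$$L=kz,\qquad s=K-kz,$$
and assume $s\ge1$. We write $\mathcal R_{cyc}$ for the optimal rate under this placement.

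### B. Previous Results

Reddy and Karamchandani [6] achieved the rate $s^2/K$ and gave a lower bound for $z\ge K/2$. Sasi and Rajan [5] improved that rate with the cyclic placement. Wang, Cheng and Wu [7] studied one-shot delivery for the same side information and achieved $s(s+1)/(2K)$ when $s+1$ divides $K$.

The closest work is that of Wan, Wei, Cheng and Caire [8], who assume $N\ge K$. They proved that the optimal rate under the placement of [6] is
$$\frac{s(s+k)}{K(k+1)}. \tag{1}$$
They also determined $\mathcal R^*(\gamma)$ for $\gamma\le1/K$. Together with the lower bound of [6], their scheme gives the whole trade-off for $z\ge K/2$ and $N\ge K$.

For $N\le K$, schemes with coded placement are known at small cache sizes [9], [10]. Our optimality statements concern uncoded placement only.

### C. Our Contributions

- We determine $\mathcal R_{cyc}$ under any one of four explicit conditions. For each fixed $N$, they cover all but finitely many triples $(K,k,z)$.
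- We give two linear delivery schemes for $N<s$. The first compresses each file separately and saves one symbol for every pair of files. The second is for long rings and rests on a matching argument.
- Under the same conditions with $k=1$, we determine $\mathcal R^*(\gamma)$ for $\gamma\le 1/K$. If also $z\ge K/2$, we determine it for every $\gamma$.

Section II states the results and proves the lower bounds. Section III describes the schemes, and Section IV discusses the remaining cases. Appendix A proves that the schemes are correct.

## II. Main Result

Define
$$\mathcal R_{new}=\frac1K\sum_{i=0}^{\min(N,s)-1}(s-i).$$
For $N\le s$ this equals $\big(Ns-\binom N2\big)/K$.

**Theorem 1.** *We always have $\mathcal R_{cyc}\ge\mathcal R_{new}$. Equality holds under any one of the following conditions:*

1. $N\ge s$;
2. $\min(kz,s)\ge3N-5$;
3. $s\ge N2^N$;
4. $K\ge2s(s+N)$.

Achievability under Condition 1 follows from [8]. The new part is achievability for $N<s$.

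**Corollary 1.** *If $K\ge24N^2$, then $\mathcal R_{cyc}=\mathcal R_{new}$ whenever $kz\ge3N-5$. If also $K\ge N2^N+3N$, then the restriction on $kz$ can be dropped.*

*Proof.* If $s<3N$, then $2s(s+N)<24N^2$ and Condition 4 holds. If $s\ge 3N$ and $kz\ge3N-5$, Condition 2 holds. If $kz<3N-5$ and $K\ge N2^N+3N$, Condition 3 holds. ∎

**Theorem 2.** *Suppose that one of the conditions of Theorem 1 holds with $k=1$. Let $R_1$ be the value of $\mathcal R_{new}$ at $k=1$, and let $R_0=\min(N,K)$. Then*
$$\mathcal R^*(\gamma)=R_0-K\gamma\,(R_0-R_1),\qquad 0\le\gamma\le1/K.$$
*If in addition $z\ge K/2$, then*
$$\mathcal R^*(\gamma)=(2-K\gamma)^+R_1,\qquad \gamma\ge1/K.$$
*For $z\ge K/2$, the hypothesis holds whenever $K\ge24N^2$ or $N\le3$.*

The lower bounds use the standard acyclic bound [2], [3], applied to consecutive users as in [6], [8].

**Lemma 1.** *Fix an uncoded placement, and let users $u_1,\ldots,u_n$ demand distinct files. Let $D_i$ be the set of bits of the file demanded by $u_i$ that none of $u_1,\ldots,u_i$ can read. Then the broadcast has at least $\sum_i|D_i|$ bits.*

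*Proof.* Give a receiver the broadcast and all bits outside $\bigcup_i D_i$. Once it knows $D_1,\ldots,D_{i-1}$, it knows everything that $u_i$ reads, so it decodes $D_i$. ∎

*Proof of the lower bound in Theorem 1.* Since $\gcd(k,K)=1$, every interval of $s$ sub-file indices is the set lacked by some user. Take $\min(N,s)$ users whose intervals are successive shifts by one, and give them distinct demands. The first $i+1$ of them all lack at least $s-i$ common sub-files. Now apply Lemma 1. ∎

*Proof of Theorem 2.* Rate $R_0$ is achievable at $\gamma=0$, and rate $R_1$ is achievable at $\gamma=1/K$ by Theorem 1. If $z\ge K/2$, storing sub-files $2\alpha$ and $2\alpha+1$ in $C_\alpha$ gives rate zero at $\gamma=2/K$. Memory sharing gives the upper bounds.

For the converse, apply Lemma 1 to $U_\alpha,\ldots,U_{\alpha+R_0-1}$, and average over $\alpha$ and over all assignments of distinct files to these users. The rate is then at least the average, over all library bits $b$, of
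$$\Phi(b)=\sum_{i=0}^{R_0-1}\Pr_\alpha\big[b\text{ is in none of }C_\alpha,\ldots,C_{\alpha+z+i-1}\big].$$
Suppose $b$ is stored in $t$ caches. The union bound gives
$$\Phi(b)\ge\sum_{i=0}^{R_0-1}\Big(1-\frac{t\min(z+i,K)}K\Big)=R_0-t(R_0-R_1).$$
If $z\ge K/2$, then $R_1\le R_0s/K\le R_0/2$. Checking $t=0$, $t=1$ and $t\ge2$ separately then gives $\Phi(b)\ge(2-t)R_1$. The average of $t$ is at most $K\gamma$, which proves both lower bounds.

Finally, $z\ge K/2$ implies $z\ge s$. So Conditions 1 and 2 leave only $N<s<3N-5$. This range is empty for $N\le3$, and it is covered by Condition 4 if $K\ge24N^2$. ∎

### A. Comparison with the scheme in [5]

The rate of [5] does not depend on $N$, so by the lower bound in Theorem 1 it is at least $s(s+1)/(2K)$. When $N<s$ and Theorem 1 applies, changing only the delivery reduces it by a factor of at least $(s+1)/(2N)$. The resulting rate is the least possible for that placement.

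### B. Comparison with the scheme in [8]

Two rates were available for the cyclic placement with $N<s$. The delivery of [8] gives $s(s+1)/(2K)$, and sending $s$ MDS parities of each file gives $Ns/K$. For $2\le N<s$, the rate $\mathcal R_{new}$ is below them by $\binom{s-N+1}2/K$ and $\binom N2/K$, respectively. At $s=2N-1$, the saving over both tends to one quarter as $N$ grows.

For example, take $K=25$, $z=3$, $k=4$ and $N=3$, so that Condition 2 holds.

| Scheme | [5] | [8], with its own placement | MDS parities | Theorem 1 |
|---|---|---|---|---|
| Rate | 5 | 1.768 | 1.56 | 1.44 |

For $k\ge2$, other placements can be better, as (1) shows when $N$ is large. For $k=1$, Theorem 2 shows that under its hypothesis no uncoded placement is better.

## III. Placement and Delivery Scheme

### A. Placement Scheme

We use the cyclic placement and rename $U_\alpha$ as user $i=k\alpha-1$. This is a bijection because $\gcd(k,K)=1$. User $i$ lacks the sub-files with indices in $[i-s+1,i]$. The users who lack sub-file $j$ form the interval
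$$S_j=[j,j+s-1].$$
Let $d(i)$ be the demand of user $i$. We call $i$ an *$n$-user* if $d(i)=n$.

Sub-files are strings over a large finite field $\mathbb F$ of characteristic two, and coding is done symbol by symbol. We use two standard facts.

- Finitely many nonzero polynomials of bounded degree are simultaneously nonzero at some point, if $\mathbb F$ is large enough.
- A matrix whose nonzero entries are distinct indeterminates has full row rank if its rows can be matched to distinct columns through nonzero entries [13].

### B. Delivery Scheme

**The known case $N\ge s$.** For completeness, we give a short form of the alignment of [8] for this side information. Choose rows $h_i\in\mathbb F^{s+1}$, any $s+1$ of which are independent. For each $j$, choose a column $v_j\ne0$ with $h_iv_j=0$, and a column $Q_j$ with $h_iQ_j=W_j^{d(i)}$, for all $i\in S_j$. Here $Q_j$ is a fixed linear function of those sub-files. Send the $\binom{s+1}2$ entries above the diagonal of the alternating matrix
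$$\sum_j\big(Q_jv_j^T-v_jQ_j^T\big).$$
User $i$ removes the terms it knows and multiplies by $h_i$, which gives $\sum_{j=i-s+1}^iW_j^{d(i)}v_j^T$. These $v_j$ are independent, because $h_{j-1}v_j\neq0$ while $h_{j-1}v_{j'}=0$ for $j'\in[i-s+1,j-1]$. So the user decodes.

From now on $N<s$, and we must send at most $Ns-\binom N2$ symbols. This number increases with $N$, and Conditions 2–4 remain true when $N$ decreases. We may therefore assume that every file is demanded. For $N=1$, sending $s$ MDS parities suffices, so let $N\ge2$.

**Scheme A (Conditions 2 and 3).** For each file $n$, the server forms
$$y^n=\sum_jW^n_j\,v^n_j,\qquad v_j^n\in\mathbb F^s.$$
Among the coordinates of $y^n$, there are $N-1$ *pair coordinates* $y^n[m]$, one for each file $m\ne n$. The other $s-N+1$ are *plain coordinates*. The server sends all plain coordinates of all files, and
$$y^n[m]+y^m[n]\qquad\text{for every pair }\{m,n\}.$$
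This is $N(s-N+1)+\binom N2=Ns-\binom N2$ symbols. One symbol per pair of files is also the pattern that underlies [2] when each sub-file is held by one user.

In Appendix A we choose the vectors $v_j^n$ so that every $m$-user can find $y^n[m]$ for all $n\neq m$. Such a user then knows all of $y^m$ and solves for its $s$ missing sub-files.

**Example 1.** Let $K=5$, $k=1$ and $z=2$, as in Example 1 of [5], but with two files $A$ and $B$. User $i$ holds sub-files $i+1$ and $i+2$. For the demands $(A,B,A,B,B)$ of users $0,\ldots,4$, the server sends
$$A_0+A_2+A_3,\quad A_1+A_4,\quad B_1+B_2+B_3+B_4,\quad B_0+B_2+B_3,\quad A_0+B_1+B_2.$$
The last symbol is the pair symbol. User 2 gets $B_1+B_2$ from the third symbol, then $A_0$ from the last, and then $A_2$ and $A_1$. User 1 gets $A_0$ from the first symbol, and then $B_1$, $B_4$ and $B_0$. The other three users cancel the unwanted part of the pair symbol directly. The rate is $1$, compared with $3/2$ in [5] and $6/5$ in [8].

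**Scheme B (Condition 4).** The server first relabels the demands so that every file is demanded in each sufficiently long interval (Lemma 5). It views the library as an $N\times K$ array, with $W_j^m$ in cell $(m,j)$. For every interval $I$ of users with $1\le|I|\le N-1$, it chooses a generic array $w_I$ supported on
$$\{(m,j):\ m\notin d(I),\ I\subseteq S_j\}. \tag{2}$$
It sends $Ns-\binom N2$ generic linear functions of the library that vanish on every $w_I$. This last step is the usual passage from a local dimension bound to a code length [11].

### C. Sub-packetization Level

Both schemes use exactly $K$ sub-files per file, with no further splitting. Unlike the scheme of [5], they code over a large field, and a user decodes several transmissions jointly.

## IV. Discussion

We have determined the optimal rate of the cyclic placement, and for $z\ge K/2$ the optimal uncoded trade-off, outside finitely many cases for each $N$. We have not settled those cases. They satisfy either $N<s<3N-5$ with $K<2s(s+N)$, or $kz<3N-5$ with $N<s<N2^N$. We do not know whether $\mathcal R_{cyc}$ ever exceeds $\mathcal R_{new}$ there. The optimal rate with few files under the placement of [6], for $k\ge2$, also remains to be found.

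## Appendix A: Proof of Correctness of the Delivery Schemes

### A. Choosing the vectors of Scheme A

Fix a file $n$. An *$n$-run* is a maximal interval of users containing no $n$-user.

Suppose that two row vectors $p_t,q_t\in\mathbb F^s$ are attached to each user $t$. For $t$ in an $n$-run $[t_1,t_2]$, put
$$H_t=\operatorname{span}(p_{t_1},\ldots,p_t)\cap\operatorname{span}(q_t,\ldots,q_{t_2}).$$
For an $n$-user $i$ and $a\in[1,s]$, consider the list of $s$ vectors
$$q_{i-a},\ldots,q_{i-1},\ p_{i+1},\ldots,p_{i+s-a}. \tag{3}$$
Its *window* is the interval $\Omega=[i-a,i+s-a]$, which has $s+1$ users. Exactly $L-1\ge1$ users lie outside it.

**Lemma 2.** *If every list (3) is a basis of $\mathbb F^s$, then the vectors $v_j^n$ can be chosen so that:*

*(a) every $n$-user recovers $W^n$ from $y^n$ and its caches;*

*(b) every other user $t$ can compute $hy^n$ from its caches, for all $h\in H_t$.*

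*Proof.* Let $V_j$ be the space of columns orthogonal to $H_t$ for all $t\in S_j$ with $d(t)\ne n$. Any choice of $v_j^n\in V_j$ gives (b), since the sub-files that $t$ lacks then have coefficient zero in $hy^n$.

Fix an $n$-user $i$. For $a\in[0,s-1]$, let $u_a\neq0$ be orthogonal to
$$q_{i-a},\ldots,q_{i-1},\ p_{i+1},\ldots,p_{i+s-1-a}.$$
No $n$-run contains $i$. So $H_t\subseteq\operatorname{span}(p_{i+1},\ldots,p_t)$ when $t$ lies to the right of $i$, and $H_t\subseteq\operatorname{span}(q_t,\ldots,q_{i-1})$ when it lies to the left. Hence $u_a\in V_{i-a}$.

The list (3) with parameter $a+1$ is a basis, so $q_{i-a-1}u_a\ne0$. Also $q_{i-a-1}u_{a'}=0$ for $a'>a$. Thus $u_0,\ldots,u_{s-1}$ are independent.

It follows that $\det(v^n_{i-s+1},\ldots,v^n_i)$ is a nonzero polynomial on $\prod_jV_j$. Choosing a point where these polynomials are nonzero for all $n$-users gives (a). ∎

In the next two subsections, all plain coordinates of a vector may be nonzero. An *$m$-vector* has $m$ as its only nonzero pair coordinate. A *free vector* has a new indeterminate in every coordinate.

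### B. Correctness of Scheme A under Condition 2

**Lemma 3.** *If $\min(L,s)\ge3N-5$, the vectors of Scheme A can be chosen so that every user decodes.*

*Proof.* Say that file $m$ is *far from* user $t$ if every $m$-user is at cyclic distance at least $N-1$ from $t$. Call a run *long* if it has at least $2N-3$ users, and *short* otherwise.

**Part 1: Construction for file $n$.** Every nonzero entry of a newly created vector is a new indeterminate.

If $t$ is an $n$-user, let $p_t=q_t$ be a free vector. If $t$ lies in a short $n$-run, let $p_t=q_t$ be a vector whose nonzero pair coordinates are $d(t)$ and all files far from $t$. File $n$ itself is not far from such a user.

Now take a long $n$-run and number its users $1,\ldots,\ell$. Order the $N-1$ files other than $n$ by first appearance from the left, with absent files last. Let $\lambda(m)\in[1,N-1]$ be the place of $m$ in this order. Order them likewise from the right, and let $\rho(m)\in[\ell-N+2,\ell]$ be $\ell+1$ minus the place of $m$.

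The interval $[\lambda(m),\rho(m)]$ contains every $m$-user of the run. It also contains $[N-1,\ell-N+2]$, which consists of the users of the run from which $n$ is far.

Deal the integers $c\in[N-1,\ell-N+1]$ to the $N-1$ files in cyclic turn. For each $c$ dealt to $m$, cut $[\lambda(m),\rho(m)]$ between $c$ and $c+1$. Over all files, the resulting *pieces* have distinct left ends and distinct right ends.

For each piece $[t',t'']$ of file $m$, create an $m$-vector $h$ and set $p_{t'}=q_{t''}=h$. Then $h\in H_t$ for every $t$ in the piece. Let all remaining $p_t$ and $q_t$ be distinct free vectors.

Every piece has at most $3N-5$ users. This is clear if $\ell\le3N-5$. Otherwise there are at least $N-1$ cuts, so every file receives one of the first $N-1$ cuts and one of the last $N-1$. Each piece then has at most $2N-3\le3N-5$ users.

**Part 2: Every list (3) is a basis.** First, no vector occurs twice in the list. A repeated vector would belong to a piece that starts in $\Omega$ to the right of $i$ and ends in $\Omega$ to the left of $i$. Such a piece avoids $i$, so it passes through all $L-1$ users outside $\Omega$. It would have at least $L+1>3N-5$ users, which is impossible.

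The nonzero entries of the list are therefore distinct indeterminates. All plain entries are nonzero, so it suffices to match the $N-1$ pair coordinates to distinct vectors of the list.

*Case (i):* $\Omega$ contains the first $N-1$ users of a long run to the right of $i$, or the last $N-1$ users of a long run to the left of $i$. Their vectors in the list include an $m$-vector for every $m\ne n$.

*Case (ii):* Otherwise, users of long runs occur only among the first $N-2$ and the last $N-2$ users of $\Omega$. Call the remaining users of $\Omega$, other than $i$, *inner*. There are at least $s-2(N-2)\ge N-1$ of them.

For each $m\ne n$ that is demanded in $\Omega$, pick an $m$-user $t\in\Omega$. Match $m$ to the vector of $t$ if its run is short, and otherwise to the vector of the piece of file $m$ that contains $t$. These vectors are in the list and are distinct.

A file that is not demanded in $\Omega$ is far from every inner user, so its coordinate is nonzero in the vector of every inner user. Since there are at least $N-1$ inner users, enough of their vectors are unused to complete the matching.

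Choose values for which all these determinants and all the indeterminates are nonzero, and apply Lemma 2 to every file.

**Part 3: Decoding at user $t$.** Let $m$ be far from $t$. In the construction for file $m$, user $t$ lies in a piece of every file $n\ne m$. By Lemma 2(b) and the transmitted plain coordinates, it finds every $y^m[n]$. The pair symbols then give it every $y^n[m]$.

Next let $n\ne d(t)$. In the construction for file $n$, the space $H_t$ contains a vector whose coordinate $d(t)$ is nonzero and whose other nonzero pair coordinates are files far from $t$. So user $t$ finds $y^n[d(t)]$, and hence $y^{d(t)}[n]$. It now knows $y^{d(t)}$ and decodes by Lemma 2(a). ∎

### C. Correctness of Scheme A under Condition 3

**Lemma 4.** *If $s\ge N2^N$, the vectors of Scheme A can be chosen so that every user decodes.*

*Proof.* We use a fact familiar from conflict-free coloring [12]: a word of length at least $2^c$ over $c\ge1$ letters has a nonempty interval in which no letter occurs exactly once. This is clear for $c=1$. For $c>1$, either the whole word works, or some letter occurs once and induction applies to the longer side of that occurrence.

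Fix a file $n$ and put $g=2^{N-1}$. Divide the ring into *chunks* of $g$ consecutive users, with fewer than $g$ users left over. In each chunk without an $n$-user, choose a *block*: a nonempty interval in which no file is demanded exactly once.

Attach vectors as follows.

- An $n$-user has $p_t=q_t$ free.
- Any other user outside the blocks has $p_t=q_t$ equal to a $d(t)$-vector with indeterminate plain coordinates.
- In a block $[t',t'']$, give each user a $d(t)$-vector $f_t$, with $\sum_tf_t=0$. The nonzero pair entries are constants summing to zero for each file, which is possible since $|\mathbb F|>2$ and no file occurs once. The plain parts are arbitrary subject to summing to zero. Put $p_t=f_t$ for $t\ne t''$ and $q_t=f_t$ for $t\ne t'$. Let $p_{t''}$ and $q_{t'}$ be free.

The relation $\sum_t f_t=0$ shows that $f_t\in H_t$ also at the two ends of a block. So $H_t$ contains a $d(t)$-vector whenever $d(t)\ne n$.

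Consider a list (3). A block contained in $\Omega$ lies on one side of $i$, because $\Omega$ is not the whole ring. It contributes one free vector and all but one of its $f_t$. Any other block contributes a proper subset of its $f_t$. Hence the plain parts of the listed vectors can take arbitrary values independently.

Since $s\ge(N+2)g$, and at most $3(g-1)$ users of $\Omega$ are left over or lie in partly contained chunks, $\Omega$ contains at least $N$ whole chunks. At least $N-1$ of them avoid $i$, and each of these contributes a free vector.

Specialize $N-1$ free vectors to the unit vectors of the pair coordinates. Specialize the plain parts of the other $s-N+1$ vectors to the identity matrix. The resulting determinant is nonzero, so the determinant of (3) is a nonzero polynomial.

Lemma 2 therefore applies to every file. Each user $t$ finds $y^n[d(t)]$ for all $n\ne d(t)$, obtains $y^{d(t)}$, and decodes. ∎

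### D. Correctness of Scheme B under Condition 4

Put $\Delta=2s+2N-3$. Condition 4 gives
$$L-2\ge s\Delta. \tag{4}$$

**Lemma 5.** *It suffices to treat demand vectors for which every interval of $\Delta$ users demands all $N$ files.*

*Proof.* Give each user a label, initially its demand. We maintain the property that users in a common $S_j$ with equal labels have equal demands.

Suppose an interval of $\Delta$ users misses label $m$. After $s-1$ users are removed from each end, $2N-1$ users remain, and three of them share a label $m'$. Relabel the middle one of the three as $m$. It is at distance at least $s$ from every other user labeled $m$, so the property is preserved.

Any interval of $\Delta$ users that contains the relabeled user also contains one of the other two, so it still has label $m'$. Thus the number of pairs (interval of $\Delta$ users, missing label) decreases, and the process ends with no such pair.

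Define a virtual library by $\widetilde W^m_j=W_j^{d(i)}$ if some $i\in S_j$ has label $m$, and $\widetilde W^m_j=0$ otherwise. A user who holds index $j$ knows every $\widetilde W_j^m$. A user with label $m$ needs exactly the sub-files of $\widetilde W^m$ that it lacks. So it suffices to deliver the virtual library, with the labels as demands. ∎

Assume from now on that the demands have this property. Fill the cells (2) of the arrays $w_I$ with distinct indeterminates.

**Lemma 6.** *For every user $i$:*

*(a) the $\binom N2$ arrays $w_I$ with $i\in I$ are linearly independent;*

*(b) the arrays $w_I$ with $i\notin I$ are linearly independent after restriction to the columns that user $i$ holds.*

*Proof.* (a) There are $\ell$ intervals of length $\ell$ containing $i$, which gives the count. Match each interval starting at $j$ to a cell of column $j$, treating longer intervals first. An interval of length $\ell$ has at least $N-\ell$ cells in that column, and at most $N-1-\ell$ of them are already taken.

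(b) By rotation, let $i=0$. This user holds the columns $[1,L]$, and the intervals in question lie in $[1,K-1]$. We verify Hall's condition.

Let $\mathcal S$ be a set of these intervals. For $j\in[1,L]$, let $Z_j$ be the set of rows whose cell in column $j$ lies in no support (2) with $I\in\mathcal S$. Put $b_j=N-|Z_j|$. We must prove that $|\mathcal S|\le\sum_{j=1}^Lb_j$. By (2),
$$I\in\mathcal S,\ I\subseteq S_j\quad\Longrightarrow\quad Z_j\subseteq d(I). \tag{5}$$
In particular, the members of $\mathcal S$ inside $S_j$ have at most $b_j$ different lengths.

Let $x_j$ count the members of $\mathcal S$ that start at $j$, and let $x'_j$ count those that end at $j+s-1$. Then $x_j,x_j'\le b_j$.

We can say more. Every member has length at most $N-1<s$. So one that starts at $j$ lies in both $S_{j-1}$ and $S_j$, and it contains user $j$. By (5), for $j\ge2$ its length is at least $|Z_{j-1}\cup Z_j\cup\{d(j)\}|$. This and the mirror argument give
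$$x_j\le b_j-\tau_j,\qquad \tau_j=\big|(Z_{j-1}\cup\{d(j)\})\setminus Z_j\big|\qquad(j\ge2),$$
$$x'_j\le b_j-\tau'_j,\qquad \tau'_j=\big|(Z_{j+1}\cup\{d(j+s-1)\})\setminus Z_j\big|\qquad(j\le L-1).$$

Choose $c\in[1,L]$ with $b_c$ minimum. Every member of $\mathcal S$ starts at or before $c$, or ends at or after $c+s$, or lies in $[c+1,c+s-1]\subseteq S_c$. At most $(s-1)b_c$ members are of the last kind. Hence
$$|\mathcal S|\le\sum_{j=1}^Lb_j+(s-1)b_c-\sum_{j=2}^{c}\tau_j-\sum_{j=c+1}^{L-1}\tau'_j. \tag{6}$$

Take $\Delta$ consecutive indices in $[2,c]$, the last being $e$. Each file $m\notin Z_e$ equals $d(j_0)$ for one of these indices $j_0$. It is counted by $\tau_j$ at the first $j\ge j_0$ with $m\notin Z_j$, and this $j$ is at most $e$. So the sum of $\tau_j$ over these indices is at least $b_e\ge b_c$. By the mirror argument, the sum of $\tau'_j$ over any $\Delta$ consecutive indices in $[c+1,L-1]$ is at least $b_c$.

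By (4), the two ranges together contain at least $s-1$ disjoint groups of $\Delta$ consecutive indices. The two subtracted sums in (6) therefore total at least $(s-1)b_c$, which proves Hall's condition. ∎

Fix values of the indeterminates for which Lemma 6 holds for all users. Let $\mathcal K$ be the span of all $w_I$. Let $Y_i$ be the $Ns$-dimensional space of arrays supported on the columns that user $i$ lacks.

If $i\in I$, then $w_I\in Y_i$ and row $d(i)$ of $w_I$ is zero. By Lemma 6(b), these arrays span $Y_i\cap\mathcal K$. By Lemma 6(a), the image of $Y_i$ in $\mathbb F^{N\times K}/\mathcal K$ has dimension $Ns-\binom N2$.

A generic linear map from this quotient to $\mathbb F^{Ns-\binom N2}$ is injective on each of these $K$ images. The server sends the value of this map on the library. After subtracting its known columns, user $i$ learns the missing columns modulo $Y_i\cap\mathcal K$. Every array in $Y_i\cap\mathcal K$ vanishes in row $d(i)$, so the user recovers its file. This completes the proof of Theorem 1. ∎
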